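# Target-Decoy False Discovery Rate Control by a Single Label Flip

Claude

*Autonomous unpublished manuscript*

*Abstract:* Target-decoy and knockoff procedures are usually shown to control the false discovery rate (FDR) by bounding the mean of an auxiliary ratio, that of false targets to one plus null decoys. The bound takes a separate argument, either optional stopping or a comparison of leave-one-out thresholds. Here we prove the control theorem of He, Li, Fu, Gong and Sun without that ratio. Relabelling one null target as a decoy moves the "+1" of the FDR estimate from the numerator to the denominator. The FDR therefore equals the mean of a quantity that is at most the nominal level for every outcome. The proof is one reindexing of a finite sum, and it covers every odds parameter and the strict inequality. We also verify the hypothesis of the theorem for all three decoy permutation procedures.

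## 1. Introduction

### 1.1 Existing proofs of FDR control

Competition is a widely used way to control the FDR (Benjamini and Hochberg, 1995) when no null distribution is available. Each test receives a score and a label, target or decoy, and a true null is $r$ times as likely to be a decoy as a target. Suppose the $k$ best-scoring tests include $T_k$ targets and $D_k$ decoys. One rejects the targets up to the last rank $K$ at which

$$\frac1r\cdot\frac{D_k+1}{T_k\vee1}\le\alpha .$$

The main theorem of He et al. (2018) states that the resulting FDR is less than $\alpha$.

The difficulty is that $K$ depends on the labels. The two standard proofs handle this by first bounding the false discovery proportion by $r\alpha V_K/(1+N_K)$, where $V_k$ and $N_k$ count the null targets and the null decoys. They must then show that $V_K/(1+N_K)$ has mean at most $1/r$. Barber and Candès (2015) use a reversed supermartingale, optional stopping and a binomial calculation. Barber, Candès and Samworth (2020) use one threshold for each hypothesis, together with a lemma on when two of these thresholds coincide. Theirs is the simplest earlier proof that we know.

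### 1.2 Our approach to the proof

We borrow from Barber, Candès and Samworth the device of changing one label, and apply it to the false discovery proportion itself. If the target at rank $j$ becomes a decoy, then at every rank $k\ge j$

$$\frac{D_k+1}{T_k}\ \text{ before the change}\quad=\quad\frac{D_k}{T_k+1}\ \text{ after the change}.$$

The right side makes no reference to $j$. Thus a single cutoff $K^*$, the last rank with $D_k\le r\alpha(T_k+1)$, serves for all hypotheses, and summing over $j$ gives

$$\mathrm{FDR}=\mathbb E\left[\frac1r\cdot\frac{N_{K^*}}{T_{K^*}+1}\right].$$

The quantity in brackets is at most $\alpha$ by the definition of $K^*$, so no expectation remains to be estimated.

Section 2 recalls the procedures and states the theorems. Section 3 works through an example, Section 4 discusses related works, and Section 5 concludes. All proofs are in the Supplementary Materials below. The proof of the main theorem is Section S2, which uses no other result.

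## 2. The target-decoy approach

The model and the algorithms in this section are those of He et al. (2018).

### 2.1 Problem formulation

For each $1\le j\le m$ we observe a vector $X_j\in\mathbb R^n$, whose first $n_1$ coordinates are cases and whose other coordinates are controls. The $j$th null hypothesis says that the coordinates of $X_j$ are exchangeable. A scoring function $S:\mathbb R^n\to\mathbb R$, invariant under reordering within each group, is given. For a permutation $\pi$, write $\pi x=(x_{\pi(1)},\dots,x_{\pi(n)})$.

For each test, let $\pi_1$ be the identity and draw $\pi_2,\dots,\pi_t$ uniformly, with or without replacement. Without replacement means that $\pi_1,\dots,\pi_t$ are required to be distinct, either as permutations or as splits into cases and controls. All auxiliary randomness is independent of the data and is drawn afresh at each use.

### 2.2 The simplified target-decoy procedure

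*Algorithm 1* (here $r=1$).

1. For test $j$, sort the $t$ scores $S(\pi_aX_j)$ as $Y_1\ge\dots\ge Y_t$, breaking ties at random. Let $i$ be the rank of the original score $S(X_j)$.
2. If $i<(t+1)/2$, the test is a target and $S_j=Y_i$. If $i>(t+1)/2$, it is a decoy and $S_j=Y_{i-\lceil t/2\rceil}$. If $i=(t+1)/2$, a fair coin decides the label and $S_j=Y_i$.
3. Order the tests by decreasing $S_j$, breaking ties at random. Let $T_k$ and $D_k$ count the targets and the decoys among the first $k$.
4. Reject the targets of rank at most
$$K=\max\{k\le m:\ D_k+1\le r\alpha\,(T_k\vee1)\},\qquad \max\emptyset=0. \tag{2.1}$$

### 2.3 The standard target-decoy procedure

*Algorithm 2* fixes $r\ge1$ and changes only Step 2.

2. Put $\Lambda=i-P$, with $P$ uniform on $[0,1)$. If $\Lambda\le t/(2r)$, the test is a target and $S_j=Y_i$. If $\Lambda>t/2$, it is a decoy and $S_j=Y_{\lceil\Lambda'\rceil}$, with $\Lambda'$ uniform on $(0,t/(2r)]$. Otherwise it is unused and $S_j=-\infty$.

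### 2.4 The adaptive target-decoy procedure

*Algorithm 3* randomly sets aside some cases and some controls from each $X_j$. From a list of candidate values of $r$, it picks the one for which Algorithm 2 rejects the most hypotheses on these first parts. It then runs Algorithm 2 with this $r$ on the remaining second parts.

### 2.5 Control theorem

Encode test $j$ by a symbol $Z_j$ as follows.

| | target | decoy | unused |
|---|---|---|---|
| true null | $1$ | $-1$ | $*$ |
| false null | $0$ | $-2$ | $*$ |

He et al. use only the four numerical symbols. We add $*$ so that unused tests are explicitly covered.

Let $S_{(j)}$ and $Z_{(j)}$ belong to the test of rank $j$. Write $S_{(\cdot)}$ for the sorted score vector, and $Z_{(\ne j)}$ for the sorted symbols with the $j$th omitted. For $0\le k\le m$, put

$$T_k=\#\{j\le k:Z_{(j)}\in\{0,1\}\},\qquad D_k=\#\{j\le k:Z_{(j)}\in\{-1,-2\}\},$$
$$V_k=\#\{j\le k:Z_{(j)}=1\},\qquad N_k=\#\{j\le k:Z_{(j)}=-1\}.$$

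The key condition is that, for every $j$, almost surely

$$\Pr\big(Z_{(j)}=-1\mid S_{(\cdot)},Z_{(\ne j)}\big)=r\,\Pr\big(Z_{(j)}=1\mid S_{(\cdot)},Z_{(\ne j)}\big). \tag{2.2}$$

We keep the numbering of He et al. for the three theorems.

**Theorem 1.** *If $X_1,\dots,X_m$ are independent, Algorithm 1 satisfies (2.2) with $r=1$.*

**Theorem 2.** *If $X_1,\dots,X_m$ are independent, Algorithm 2 satisfies (2.2).*

**Theorem 3.** *Let $r>0$ and $\alpha\in(0,1]$. Let $S_{(1)}\ge\dots\ge S_{(m)}$ and $Z_{(1)},\dots,Z_{(m)}\in\{-2,-1,0,1,*\}$ be any random variables satisfying (2.2). Define $K$ by (2.1), and let*

$$K^*=\max\{0\le k\le m:\ D_k\le r\alpha\,(T_k+1)\}. \tag{2.3}$$

*Then*

$$\mathbb E\left[\frac{V_K}{T_K\vee1}\right]=\mathbb E\left[\frac1r\cdot\frac{N_{K^*}}{T_{K^*}+1}\right]<\alpha. \tag{2.4}$$

The set in (2.3) always contains $0$. The left side of (2.4) is the FDR, and its strict bound by $\alpha$ is the main theorem of He et al. The middle expression is our addition.

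**Corollary.** *If $X_1,\dots,X_m$ are independent, each of Algorithms 1, 2 and 3 has FDR less than $\alpha$.*

## 3. An Example

Take three true nulls, with $r=1$ and $\alpha=1/2$. The eight sequences of targets (T) and decoys (D) are equally likely.

| labels | TTT | TTD | TDT | DTT | TDD | DTD | DDT | DDD |
|---|---|---|---|---|---|---|---|---|
| $K$ | 3 | 2 | 0 | 0 | 0 | 0 | 0 | 0 |
| $V_K/(T_K\vee1)$ | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $K^*$ | 3 | 3 | 3 | 3 | 2 | 2 | 0 | 0 |
| $N_{K^*}/(T_{K^*}+1)$ | 0 | 1/3 | 1/3 | 1/3 | 1/2 | 1/2 | 0 | 0 |

The sequence TTT has three false discoveries, each of weight $1/3$. Flipping them one at a time carries these weights to DTT, TDT and TTD. In the same way, the two false discoveries of TTD carry weight $1/2$ each to DTD and TDD. Both ratios have mean $1/4$, but only the second is bounded by $\alpha$ in every column.

## 4. Related works

Target-decoy searching comes from proteomics (Elias and Gygi, 2007). FDR control with the +1 correction was proved in that setting by He (2013) and He et al. (2015). It was proved independently for knockoffs and Selective SeqStep+ by Barber and Candès (2015). Rajchert and Keich (2023) study whether the correction can be reduced.

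The closest work is Appendix A of Barber, Candès and Samworth (2020), which is written for the knockoff threshold with $r=1$. In our notation, it has four steps:

1. Bound the false discovery proportion by $\alpha V_K/(1+N_K)$.
2. Define, for every $j$, the cutoff that would result if $j$ were a target.
3. Use the conditional odds to pass from the event that $j$ is a target to the event that it is a decoy.
4. Prove a lemma showing that the cutoffs of the contributing decoys agree, and use it to rewrite the resulting sum as one that is at most $1$.

Our proof keeps the third step, and that idea is theirs. We omit the first step, and the explicit cutoff $K^*$ replaces the second and the fourth. Their lemma applies to a wider class of stopping rules, whereas we use the particular form of (2.1). In return, we obtain an equality, from which the strict bound follows at once.

Soloff (2026) and Xiang and Weinstein (2026) also flip one sign and then apply a deterministic bound, for different procedures and for the boundary FDR. Holden and Hellton (2018) give a chain of inequalities with the same outline as ours for multiple knockoffs, but there the passage from targets to decoys rests on an assumption.

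Deng and Fu (2026) report three proofs of FDR control for competition procedures in a supplement. We have not seen that supplement or the one of He et al. (2018), so our comparison does not extend to them. We know of no earlier appearance of the identity in (2.4).

## 5. Conclusion

We have derived the target-decoy control theorem from an exact formula for the FDR. The formula explains the +1 in the numerator: it is the decoy that a false discovery would become if its label were flipped.

The scores play no part in the proof of Theorem 3, which uses only the relation (S.3) below between the probabilities of two neighbouring label sequences. If "$=$" in (2.2) is weakened to "$\ge$", the equality in (2.4) becomes "$\le$" and the same proof gives $\mathrm{FDR}\le\alpha$. Independence of the data vectors is needed only to verify (2.2). We do not address decoy permutations for dependent data.

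## Supplementary Materials

### S1. Proof of Theorems 1 and 2

*The rank of a true null is uniform.* Fix a true null with data $X$. Let $\Omega$ be the set of all $t$-tuples of permutations, subject to the distinctness requirement if sampling is without replacement. The tuple $(\pi_1,\dots,\pi_t)$ is uniform among the members of $\Omega$ that begin with the identity.

Let $\sigma$ be an independent uniform permutation. Then $(\sigma\circ\pi_1,\dots,\sigma\circ\pi_t)$ is uniform on $\Omega$, and hence exchangeable. Since $\sigma X$ has the same law as $X$, the scores $(S(\pi_aX))_{a\le t}$ have the same law as $(S((\sigma\circ\pi_a)X))_{a\le t}$, so they are exchangeable too. With random tie-breaking, the rank $i$ is therefore uniform on $\{1,\dots,t\}$ and independent of $Y=(Y_1,\dots,Y_t)$.

*The odds for one test.* In both algorithms, a target or decoy has final score $Y_J$, where the label and the index $J$ depend only on $i$ and fresh randomness. They are thus independent of $Y$. We claim that, for every $\ell$,

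$$\Pr(\text{decoy},J=\ell)=r\Pr(\text{target},J=\ell). \tag{S.1}$$

In Algorithm 1, both sides are $1/t$ if $\ell<(t+1)/2$, both are $1/(2t)$ if $\ell=(t+1)/2$, and both vanish otherwise.

In Algorithm 2, $\Lambda$ is uniform on $(0,t]$ and $i=\lceil\Lambda\rceil$. Let $\lambda$ be the length of $(\ell-1,\ell]\cap(0,t/(2r)]$. The target probability is $\lambda/t$, and the decoy probability is $\frac12\cdot\frac{\lambda}{t/(2r)}=r\lambda/t$. This proves (S.1).

Multiply (S.1) by $\Pr(Y_\ell\in B)$ and sum over $\ell$. For every true null $h$ and Borel set $B$, this gives

$$\Pr(Z_h=-1,\ S_h\in B)=r\Pr(Z_h=1,\ S_h\in B). \tag{S.2}$$

For a false null, (S.2) holds because both sides vanish.

*Sorting.* The pairs $(S_h,Z_h)$ and the tie-breaking randomness $\xi$ of Step 3 are mutually independent. So (S.2) implies

$$\mathbb E[f\,\mathbf 1\{Z_h=-1\}]=r\,\mathbb E[f\,\mathbf 1\{Z_h=1\}]$$

for every bounded measurable function $f$ of $S_1,\dots,S_m$, $\xi$ and $(Z_{h'})_{h'\ne h}$. The ordering depends only on the scores and $\xi$. Hence, for any bounded measurable $g$, we may take

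$$f=\mathbf 1\{\text{test } h\text{ has rank }j\}\;g(S_{(\cdot)},Z_{(\ne j)}).$$

Summing over $h$ gives (2.2). ∎

### S2. Proof of Theorem 3

Let $p$ be the probability mass function of $(Z_{(1)},\dots,Z_{(m)})$, and regard the counts and cutoffs as functions of this sequence. Take a rank $j$ and a sequence $z$ with $z_j=1$, and let $z'$ be $z$ with that entry changed to $-1$. Averaging (2.2) over the scores gives

$$p(z')=r\,p(z). \tag{S.3}$$

For every $k\ge j$,

$$D_k(z)+1=D_k(z'),\qquad T_k(z)\vee1=T_k(z)=T_k(z')+1.$$

So a rank $k\ge j$ satisfies the inequality in (2.1) for $z$ exactly when it satisfies the inequality in (2.3) for $z'$. Thus $K(z)$ and $K^*(z')$ are either both less than $j$, or equal and at least $j$. In either case,

$$p(z)\,\frac{\mathbf 1\{j\le K(z)\}}{T_{K(z)}(z)\vee1}=\frac{p(z')}{r}\cdot\frac{\mathbf 1\{j\le K^*(z')\}}{T_{K^*(z')}(z')+1}.$$

Sum this over all pairs $(j,z)$ with $z_j=1$. The pair $(j,z')$ then runs once through all pairs with $z'_j=-1$, and we obtain the equality in (2.4).

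By (2.3), $N_{K^*}\le D_{K^*}\le r\alpha(T_{K^*}+1)$, so the variable in the middle of (2.4) never exceeds $\alpha$. It also vanishes with positive probability. Indeed, by (S.3), changing the entries $-1$ of a sequence to $1$, one at a time, keeps its probability positive, and a sequence with no entry $-1$ has $N_{K^*}=0$. The mean is therefore less than $\alpha$. ∎

### S3. Proof of the Corollary

For Algorithms 1 and 2, combine Theorems 1 and 2 with Theorem 3.

For Algorithm 3, condition on the random splits, the first parts and the randomness used to choose $r$. Then $r$ is fixed, and the second parts remain independent across tests. For a true null, permuting the second part leaves the joint law of the two parts unchanged, so the second part is conditionally exchangeable. By Theorems 2 and 3, the conditional FDR is less than $\alpha$ almost surely. Its mean is then less than $\alpha$ as well. ∎

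## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43(5), 2055–2085.

Barber, R. F., E. J. Candès, and R. J. Samworth (2020). Robust inference with knockoffs. *Annals of Statistics* 48(3), 1409–1431.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* 57(1), 289–300.

Deng, M. and Y. Fu (2026). The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245.

Elias, J. E. and S. P. Gygi (2007). Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. *Nature Methods* 4(3), 207–214.

He, K. (2013). *Multiple hypothesis testing methods for large-scale peptide identification in computational proteomics.* Master's thesis, University of Chinese Academy of Sciences.

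He, K., Y. Fu, W.-F. Zeng, L. Luo, H. Chi, C. Liu, L.-Y. Qing, R.-X. Sun, and S.-M. He (2015). A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537.

He, K., M. Li, Y. Fu, F. Gong, and X. Sun (2018). Null-free false discovery rate control using decoy permutations. arXiv:1804.08222.

Holden, L. and K. Hellton (2018). Multiple model-free knockoffs. arXiv:1812.04928.

Rajchert, A. and U. Keich (2023). Controlling the false discovery rate via competition: is the +1 needed? arXiv:2204.13248.

Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

Xiang, D. and A. Weinstein (2026). Controlling the bFDR in a two-groups model with an unknown symmetric null. arXiv:2612.00481.
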